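# Agnostic Regret for Misspecified Contextual MDPs with Rich Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm, PARC, that minimizes regret in Contextual Markov Decision Processes (CMDPs) when every available model is wrong. The learner competes with a finite policy class $\Pi$. It has no model of the rewards, the contexts are arbitrary, and the state space may be arbitrarily large. It is given a finite class $\mathcal P$ of dynamics of rank (more generally, width) at most $d$, one of which is uniformly within $\rho$ of the true dynamics in $\ell_1$. Existing bounds for misspecified dynamics contain a term of order $\rho T$, where $T$ is the number of episodes. We show that this term can be removed. Let $H$ be the horizon, $A$ the action set, and $N=\widetilde\Theta(d^2H^5|A|)$. If $\rho\le N^{-m}$ with $m>3/2$, the expected regret of PARC is
$$\widetilde O\Big(dH^6\sqrt{|A|\log(|\Pi||\mathcal P|)}\;T^{\frac12+\frac1{4m-4}}\Big).$$
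No bound that is polynomial in the other parameters can have an exponent below $\frac12+\frac1{4m+2}$, so the optimal exponent is $\frac12+\frac1{4m}+O(m^{-2})$. The guarantee is statistical, since the algorithm enumerates both classes. Its main tool embeds each observed trajectory in a small random tabular system, which then serves as a context.

## 1. Introduction

In Reinforcement Learning (RL), an agent learns to act in an unknown Markov Decision Process (MDP) from the episodes it plays. In many applications each episode comes with side information, such as the record of a patient or the profile of a user, that affects both transitions and rewards. Contextual MDPs (Hallak et al., 2015) model this by assigning an MDP to every context. A context is rarely seen twice, so the learner needs a function class to generalize.

For contextual bandits there are two standard ways to supply one. The *realizable* approach assumes a class that contains the true rewards. The *agnostic* approach assumes nothing about the environment and competes with the best member of a policy class (Auer et al., 2002; Agarwal et al., 2014). Both give $\sqrt T$ regret.

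For CMDPs the agnostic approach can require $|A|^H$ episodes, so the theory has been built on realizability. Levy and Mansour (2023) and Levy et al. (2024) obtained $\sqrt T$ regret with offline regression oracles, under reachability and Eluder dimension assumptions respectively. Qian et al. (2024) and Levy et al. (2026a,b) removed those assumptions and sharpened the bounds. All of these results need a small state space and classes that contain the true rewards and dynamics exactly. If the dynamics class is off by $\rho$, the usual analyses add a term of order $\rho T$, and the average regret no longer tends to zero.

This leaves a gap between an exact model, which gives $\sqrt T$ regret, and no model, which leaves the problem exponentially hard. In this work we show that a model of fixed, inverse-polynomial accuracy is almost as useful as an exact one, even with rich observations.

**Contributions.** For every integer $k\ge1$, PARC has expected regret
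$$\widetilde O\Big(H^{3.5}\Big[\sqrt{N^kT\log(|\Pi||\mathcal P|)}+T\,(N^{3/2}\rho)^k\Big]\Big).$$
The misspecification enters at a power that the learner chooses (Theorem 3.1). Optimizing $k$ gives the rate in the abstract, and a lower bound shows that its exponent is optimal to first order in $1/m$ (Theorem 3.3).

The setting includes tabular CMDPs, block MDPs, and low-rank MDPs with unknown, context-dependent features. Only the learner's models need to have such structure. Taking the context to be the episode number, and using classes that ignore it, gives the same bound for a single approximately low-rank MDP with bandit feedback, adversarial rewards, and adversarial perturbations of the dynamics in every episode.

**Comparison with Levy et al. (2024).** That paper is our starting point. It proves $\widetilde O(H^3\sqrt{T|S||A|d_{\mathrm E}(\mathcal P)\log(|\mathcal F||\mathcal P|)})$ regret for state space $S$, realizable reward and dynamics classes $\mathcal F,\mathcal P$, and Eluder dimension $d_{\mathrm E}(\mathcal P)$. It proposes rich observations as a next step. Our bound needs no reward class, no realizability, and no distribution over contexts, and it depends on neither $|S|$ nor $d_{\mathrm E}(\mathcal P)$.

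We adapt three of its ingredients: counterfactual evaluation of policies that were not played, the Eluder argument that counts disjoint subsequences, and change of measure in Hellinger distance. Their algorithm is oracle-efficient and ours is not. Our dependence on $H$ is also worse.

**The misspecified and agnostic RL literature.** To our knowledge, all previous worst-case guarantees of polynomial complexity under misspecified dynamics have an error floor proportional to the misspecification (e.g., Jin et al., 2020; Vial et al., 2022; Wei et al., 2022). Amortila et al. (2024a) prevent distribution shift from amplifying this floor, but do not remove it. For tabular MDPs with perturbed transitions, Jin et al. (2023) pay the total perturbation, which here can be of order $\rho HT$.

Without a model class, agnostic learning in exactly low-rank MDPs is exponentially hard in the rank (Sekhari et al., 2021). Further lower bounds appear in Jia et al. (2023) and Krishnamurthy et al. (2025). For exactly low-rank MDPs with adversarial linear losses and bandit feedback, Liu et al. (2024) obtain $T^{2/3}$ regret, against all policies rather than a finite class.

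**Additional Related Work.** Several ideas that we use come from elsewhere.

- Correcting a rough model to high order is the idea behind higher-order influence functions (Robins et al., 2008), deeply debiased policy evaluation (Shi et al., 2021), and operator splitting value iteration (Rakhsha et al., 2022).
- Our particle system is the embedded hidden Markov model of Neal (2003). It is related to random grids (Rust, 1997), conditional particle filters (Andrieu et al., 2010), and the policy emulator of Krishnamurthy et al. (2025).
- Our loss estimates combine implicit exploration (Kocák et al., 2014) with a variance bonus (see, e.g., Zimmert and Lattimore, 2022).
- Our dynamics estimator uses information projections (Csiszár, 1975). Online estimation with convex sets of distributions is also studied by Appel and Kosoy (2025).

## 2. Preliminaries

### 2.1. Episodic Loop-Free MDPs

The state space is a disjoint union of finite layers $S=S_0\cup\dots\cup S_{H-1}$, with $S_0=\{s_0\}$ and $H\ge2$. Its size appears in none of our regret bounds. The action set $A$ is finite, with $|A|\ge2$. Dynamics $P$ assign a distribution $P(\cdot\mid s,a)$ on $S_{h+1}$ to each $(s,a)\in S_h\times A$ with $h\le H-2$. At step $h$ the agent receives a reward $R_h\in[0,1]$, drawn independently given $(s_h,a_h)$, with mean $r(s_h,a_h)$.

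For a policy $\pi:S\to A$, we write $\mathbb E^\pi_P$ for the expectation over its trajectory under $P$. For $f:S\times A\to[0,1]$, the average of $f$ along a trajectory is
$$\bar f=\frac1H\sum_{h=0}^{H-1}f(s_h,a_h).$$
Two dynamics are *$\lambda$-close* if $\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1\le\lambda$ for all $(s,a)$. The squared Hellinger distance is $D_H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

### 2.2. Problem Setup: Agnostic Learning in a CMDP

Each context $c\in\mathcal C$ has unknown dynamics $P_\star^c$ and unknown mean rewards $r^c$. A context-dependent policy $\pi$ specifies a policy $\pi(c;\cdot)$ for every $c$. Its expected total reward in context $c$ is $V_c^\pi$.

The contexts $c_1,\dots,c_T$ are fixed in advance and unknown. In episode $t$ the learner sees $c_t$, plays a policy $\pi_t$, and observes the trajectory and its rewards. Given a finite class $\Pi$ of context-dependent policies, with $|\Pi|\ge2$, the regret is
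$$\mathcal R_T=\max_{\pi\in\Pi}\sum_{t=1}^T\big(V_{c_t}^{\pi}-V_{c_t}^{\pi_t}\big).$$
A bound for every context sequence also holds for i.i.d. contexts. If $\Pi$ contains an optimal policy, $\mathcal R_T$ is the usual CMDP regret.

### 2.3. Eluder Levels

We will need to write a vector as a combination of the vectors in a list, with control of both the $\ell_1$ and the $\ell_2$ norm of the coefficients. We do this by turning the disjoint-subsequence argument of Russo and Van Roy (2013) into a procedure.

Fix $\epsilon\in(0,1)$ and a list $\psi^1,\dots,\psi^J$. All vectors in this subsection lie in $[0,R]^p$ and have Euclidean norm at least $1$. For $B\subseteq[J]$ let $\Lambda_B=\epsilon^2I+\sum_{j\in B}\psi^j(\psi^j)^\top$. A vector $\psi$ *depends* on $B$ if $\psi^\top\Lambda_B^{-1}\psi\le1$. No vector depends on the empty set.

**Definition 2.1 (Levels and coefficients).** Start with empty buckets $B_1,B_2,\dots$. For $j=1,\dots,J$, put $j$ in the first bucket on which $\psi^j$ does not depend. The *level* $\ell(\psi)$ of a vector $\psi$ is the index of the first of the final buckets on which it does not depend. Its *coefficients* are
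$$\alpha_j(\psi)=\begin{cases}(\psi^j)^\top\Lambda_{B_b}^{-1}\psi\,/\,\ell(\psi)&\text{if }j\in B_b\text{ with }b<\ell(\psi),\\0&\text{otherwise.}\end{cases}$$

**Lemma 2.2.** Let $d_{\mathrm E}=p\log_2(1+JR^2/\epsilon^2)$, $\ell=\ell(\psi)$ and $\alpha=\alpha(\psi)$. Then:

1. $\big\|\sum_j\alpha_j\psi^j-(1-1/\ell)\psi\big\|_2\le\epsilon$.
2. $\|\alpha\|_2^2\le1/\ell$ and $\|\alpha\|_1\le\sqrt{d_{\mathrm E}}$.
3. If $\psi,\psi^1,\dots,\psi^J$ are i.i.d., then $\mathbb E[1/\ell]\le d_{\mathrm E}(1+\log J)/J$.

The proof is in Appendix A.

### 2.4. Function Class Assumptions

We assume nothing about $\Pi$ or the rewards. The learner has a finite class $\mathcal P$ of context-dependent dynamics, and knows numbers $d\ge1$ and $\rho\in(0,1]$ for which the following two conditions hold.

**Bounded width.** For all $P\in\mathcal P$, $c\in\mathcal C$ and $h\le H-2$,
$$\sum_{s'\in S_{h+1}}\ \max_{s\in S_h,\,a\in A}P^c(s'\mid s,a)\le d.\tag{1}$$
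We call the left side the *width*. It is also known as pushforward coverability (Amortila et al., 2024b).

The width is at most $|S_{h+1}|$. It is also at most the rank of the transition matrix. Indeed, among its rows choose a basis of maximal volume. By Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$, so it is dominated by the sum of the basis rows. Condition (1) is convex, so mixtures of models also satisfy it.

**Approximate dynamics.** There is an unknown $\bar P\in\mathcal P$ such that $\bar P^c$ and $P_\star^c$ are $\rho$-close for every $c$. The true dynamics may have arbitrarily large rank and width.

Throughout, $n$ is the least positive integer with $n\ge8dH^2\log(n|A|)$, and
$$N=n^2H|A|=\widetilde\Theta(d^2H^5|A|).$$
Note that $n\ge32\log2>19$. The notation $\widetilde O$ hides absolute constants and fixed powers of $\log(NT)$.

## 3. Algorithm and Main Result

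PARC (Particle-based Agnostic Regret minimization for CMDPs) runs exponential weights over $\Pi$. After each episode it builds a small tabular system around the observed trajectory. It uses this system to decide how much the observed return says about each policy that was not played. The algorithm has an integer parameter $k\ge1$, the order of the correction.

**Particle systems.** Let $\widehat P$ be dynamics of width at most $d$. For $1\le h\le H-1$, define a distribution on $S_h$ by
$$\mu_h(s')\ \propto\ \frac1{|S_h|}+\max_{s\in S_{h-1},\,a\in A}\widehat P(s'\mid s,a).$$
Then $\mu_h$ has full support and $\widehat P(s'\mid s,a)\le2d\,\mu_h(s')$.

A *particle system* $\xi$ has one node in layer $0$, labeled $s_0$, and $n$ nodes in every other layer. A node $v$ in layer $h$ has a label $\xi_v\in S_h$, and labels may repeat. We write $\xi\sim\mu$ when all labels are drawn independently from the corresponding $\mu_h$.

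To *embed* a trajectory, do the following independently for each layer $h\ge1$. Give the label $s_h$ to a uniformly random node, and draw the other $n-1$ labels independently from $\mu_h$.

**Counterfactual features.** For dynamics $P$ and nodes $v,v'$ in layers $h,h+1$, let
$$W_P(v,a,v')=\frac{P(\xi_{v'}\mid\xi_v,a)}{n\,\mu_{h+1}(\xi_{v'})}.$$
For a policy $\pi$ and $f:S\times A\to[0,1]$, define the *particle value*
$$F_\xi(\pi;P,f)=\sum_{v_0,\dots,v_{H-1}}\ \prod_{h=0}^{H-2}W_P(v_h,a_h,v_{h+1})\cdot\frac1H\sum_{h=0}^{H-1}f(\xi_{v_h},a_h),\qquad a_h=\pi(\xi_{v_h}),\tag{2}$$
where $v_h$ ranges over the nodes of layer $h$.

Substitute $W_P=W_{\widehat P}+\Delta$. Regard (2) as a polynomial in the at most $N$ variables $\Delta(v,a,v')$ and the at most $N/n$ variables $f(\xi_v,a)$, one for each pair $(v,a)$. Call a monomial *low-order* if it is a product of one $f$-variable and fewer than $k$ $\Delta$-variables from distinct layers. There are at most $(N/n)\sum_{i<k}N^i<N^k$ such monomials.

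Let $\psi_\xi(\pi)$ be the vector of their coefficients, padded with ones to dimension $N^k$. It is computed from $\xi$, $\pi$ and $\widehat P$ alone. Since $\sum_{v'}W_{\widehat P}(v,a,v')\le2d\le N$, its entries lie in $[0,N^H]$. We apply Definition 2.1 to these vectors with
$$p=N^k,\qquad R=N^H,\qquad\epsilon=1/(NT).$$

**Learning the dynamics.** For each layer $h\le H-2$ we keep a distribution $w$ on $\mathcal P$. Given $c$ and $(s,a)\in S_h\times A$, let
$$\mathcal B_P=\big\{(1-\rho)Q+\rho\,\mathrm{Unif}(S_{h+1})\ :\ Q\text{ is a distribution with }\|Q-P^c(\cdot\mid s,a)\|_1\le\rho\big\}.$$
With a fixed tie-breaking rule, choose $Q_P\in\mathcal B_P$ for all $P\in\mathcal P$ so as to
$$\text{minimize}\quad\sum_Pw(P)\,\mathrm{KL}(Q_P\,\|\,\widehat Q),\qquad\text{where }\widehat Q=\sum_Pw(P)Q_P.\tag{3}$$
We then apply Bayes' rule with the $Q_P$ as likelihoods. This keeps a model from being penalized for disagreements that misspecification can explain.

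> **Algorithm 1: PARC**
>
> **Inputs:** $\Pi,\mathcal P,d,\rho$ and integers $k,J$.
>
> Let $p_1$ be uniform on $\Pi$, let each $w_{1,h}$ be uniform on $\mathcal P$, and set $\eta=1/(6HJ)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe $c_t$. For $s\in S_h$ set $\widehat P_t(\cdot\mid s,a)=\sum_Pw_{t,h}(P)P^{c_t}(\cdot\mid s,a)$.
> 2. Draw $\pi^1,\dots,\pi^J$ i.i.d. from $p_t$, and draw an index $I$ uniformly from $[J]$.
> 3. Play $\pi_t=\pi^I$. Observe the trajectory and the loss $Y=1-\frac1H\sum_hR_h$.
> 4. Embed the trajectory in a particle system $\xi$, using $\widehat P=\widehat P_t$.
> 5. Form the buckets of the list $\psi^j=\psi_\xi(\pi^j(c_t;\cdot))$. For every $\pi\in\Pi$ set
> $$g_t(\pi)=J\,\alpha_I\big(\psi_\xi(\pi(c_t;\cdot))\big),\qquad\widehat L_t(\pi)=g_t(\pi)(Y+H)-\frac{4H}{J}g_t(\pi)^2.$$
> 6. Set $p_{t+1}(\pi)\propto p_t(\pi)\exp(-\eta\widehat L_t(\pi))$.
> 7. For each $h\le H-2$, solve (3) with weights $w_{t,h}$ at $(c_t,s_h,a_h)$. Let $y=s_{h+1}$ with probability $1-\rho$, and otherwise draw $y$ uniformly from $S_{h+1}$. Set $w_{t+1,h}(P)=w_{t,h}(P)Q_P(y)/\widehat Q(y)$.

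Section 4 outlines the proof of our main theorem, and Appendix B gives it in full.

**Theorem 3.1 (PARC regret bound).** Suppose the assumptions of Section 2.4 hold. For any $k\ge1$ and $T\ge2$, run Algorithm 1 with $J=\big\lceil\sqrt{N^kT/(H\log(|\Pi||\mathcal P|))}\,\big\rceil$. Then, for every sequence of contexts,
$$\mathbb E[\mathcal R_T]\le\widetilde O\Big(H^{3.5}\Big[\sqrt{N^kT\log(|\Pi||\mathcal P|)}+T\,(N^{3/2}\rho)^k\Big]\Big).$$

**Corollary 3.2 (No error floor).** If $\rho\le N^{-m}$ with $m>3/2$, then $k=\lceil\log T/((2m-2)\log N)\rceil$ gives
$$\mathbb E[\mathcal R_T]\le\widetilde O\Big(dH^6\sqrt{|A|\log(|\Pi||\mathcal P|)}\;T^{\frac12+\frac1{4m-4}}\Big).$$

The required accuracy does not depend on $T$, and the hidden factors do not depend on $m$. If $\mathcal P$ is realizable, any $\rho>0$ is valid and the rate is $\sqrt T$.

The trade-off in $k$ is necessary even with i.i.d. contexts and two states per layer (proof in Appendix C).

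**Theorem 3.3 (Lower bound).** Let $1\le k\le H$, $\rho\in(0,1]$, and let $G,T$ be positive integers. There are a state space with at most two states per layer, a context distribution, a single model of width $1$, and a policy class of size $|A|^{kG}$ with the following property. For every algorithm, some CMDP that is $\rho$-close to the model in every context has
$$\mathbb E[\mathcal R_T]\ge\tfrac1{32}\min\Big\{\sqrt{|A|^kGT},\ T\rho^{k-1}\Big\}.$$
Consequently, fix $m\ge0$ and a constant $C$. If an algorithm guarantees $\mathbb E[\mathcal R_T]\le C(N\log(|\Pi||\mathcal P|))^C\,T^{1/2+\gamma}$ whenever $\rho\le N^{-m}$, then $\gamma\ge\frac1{4m+2}$.

The two theorems also determine the minimax regret on whole ranges of $T$. For fixed $d,H$, with $|\mathcal P|\le|\Pi|=|A|^{kG}$ and $k\le H$, it is
$$\widetilde\Theta\Big(\sqrt{|A|^kT\log|\Pi|}\Big)\qquad\text{whenever}\qquad|A|^k\rho^{-2(k-1)}\le T/G\le(N\rho)^{-2k}.$$
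So for small $\rho$, the effective number of actions passes through $|A|,|A|^2,|A|^3,\dots$ as $T$ grows.

**Computational cost of PARC.** Steps 5 and 6 take $|\Pi|\cdot\mathrm{poly}(N^k,J)$ arithmetic operations per episode. Steps 1 and 4 take time polynomial in $|\mathcal P|$, $|S|$ and $N$. Step 7 solves $H-1$ convex programs with $O(|\mathcal P||S|)$ variables. We make no claim of oracle efficiency.

## 4. Analysis

The proof has four steps:

1. Compare the true dynamics with surrogate dynamics that are uniformly close to $\widehat P_t$.
2. Show that $g_t$ behaves like an importance weight under any such dynamics.
3. Show that the loss estimates are optimistic, and bound the cost of this optimism.
4. Apply the guarantee of exponential weights.

We assume from now on that $N\rho\le1$, $N^k\le T$ and $H\log(|\Pi||\mathcal P|)\le N^kT$. If any of these fails, Theorem 3.1 follows from $\mathcal R_T\le HT$. Within episode $t$ we write $\pi$ for $\pi(c_t;\cdot)$.

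### A Key Technical Challenge

To approach $\sqrt T$ regret, the learner must evaluate all policies from episodes of the policies it currently favors. It cannot afford many episodes of dedicated exploration.

In a small MDP there is a natural way to do this. Expand the value around the model. Up to an error of order $\rho^k$, the value is linear in a short vector of known coefficients, so the returns of some policies determine those of others. With rich observations this fails, because every state has its own unknown error. Two trajectories may have no state in common after $s_0$, and the next episode has a different context.

The following identity removes the obstacle. It lets us calculate as if the particle system had been drawn before the episode, independently of the policy, and the episode had been played inside it.

**Lemma 4.1 (Particle change of measure).** Let $P$ be any dynamics. Draw a trajectory of $\pi$ under $P$ and embed it in $\xi$. For every function $u$ of the particle system and every $f:S\times A\to[0,1]$,
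$$\mathbb E\big[u(\xi)\,\bar f\,\big]=\mathbb E_{\xi\sim\mu}\big[u(\xi)\,F_\xi(\pi;P,f)\big].$$
In particular, $\mathbb E_P^\pi[\bar f]=\mathbb E_{\xi\sim\mu}[F_\xi(\pi;P,f)]$.

The weights $W_P$ may be enormous, since $P$ can move to states that the model rules out. However, each term of (2) uses each layer once, so first moments suffice to control the expansion.

**Lemma 4.2 (Linearization).** Let $P$ be $19\rho$-close to $\widehat P$, and let $f:S\times A\to[0,1]$. There are a vector $\theta_\xi$ and numbers $E_\xi,Z_\xi$, none depending on $\pi$, such that for all $\xi$ and $\pi$,
$$\big|F_\xi(\pi;P,f)-\langle\psi_\xi(\pi),\theta_\xi\rangle\big|\le E_\xi,\qquad F_\xi(\pi;P,1)\le Z_\xi.$$
For $\xi\sim\mu$, they satisfy $\mathbb E[E_\xi]\le5(N\rho)^k$, $\mathbb E[Z_\xi]\le8$ and $\mathbb E\|\theta_\xi\|_1\le N$.

### Step 1: Guarantees for the Dynamics Estimator

The estimate $\widehat P_t$ can be far from the truth in places that the learner has not visited. We therefore introduce surrogate dynamics, used only in the analysis. Let $\mathbb E_t$ denote expectation given everything before episode $t$.

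**Lemma 4.3 (Surrogate dynamics).** There are dynamics $\widetilde P_t$, determined before episode $t$ is played, that are $19\rho$-close to $\widehat P_t$ and for which
$$\chi_t:=H\sum_{h=0}^{H-2}\mathbb E_t\Big[D_H^2\big(P_\star^{c_t}(\cdot\mid s_h,a_h),\widetilde P_t(\cdot\mid s_h,a_h)\big)\Big]$$
satisfies $\sum_{t=1}^T\mathbb E[\chi_t]\le6H^2\log|\mathcal P|$.

This bound does not involve $\rho$. All of the misspecification is placed in the gap between $\widetilde P_t$ and $\widehat P_t$, which the features correct to order $k$.

### Step 2: Properties of the Counterfactual Weights

Let $\widetilde{\mathbb E}_t$ denote the expectation over steps 2–5 of Algorithm 1, given the past, when the episode is played under $\widetilde P_t$ with the true reward distributions. Set
$$\zeta=10\sqrt{d_{\mathrm E}}\,(N\rho)^k+\frac1T,\qquad\Gamma=8\,d_{\mathrm E}(1+\log J).$$

**Lemma 4.4.** We have $|g_t(\pi)|\le J$. There are numbers $U_t(\pi)\ge0$ such that for all $\pi\in\Pi$ and $f:S\times A\to[0,1]$,
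$$-U_t(\pi)-\zeta\ \le\ \widetilde{\mathbb E}_t[g_t(\pi)\bar f]-\mathbb E^\pi_{\widetilde P_t}[\bar f]\ \le\ \zeta,\tag{4}$$
$$\widetilde{\mathbb E}_t[g_t(\pi)]\le1-U_t(\pi)+\zeta,\tag{5}$$
$$\sum_\pi p_t(\pi)U_t(\pi)\le\frac\Gamma J,\qquad\sum_\pi p_t(\pi)\,\widetilde{\mathbb E}_t[g_t(\pi)^2]\le\Gamma.\tag{6}$$

The number $U_t(\pi)$ measures how much of $\pi$ the list fails to represent. It depends on the unknown dynamics, so the learner cannot compute it. By (5), adding $H$ to the observed loss grants a bonus of $HU_t(\pi)$ anyway.

### Step 3: Optimism and Its Cost

Let $L_t(\pi)=1-V^\pi_{c_t}/H$ be the true expected loss.

**Lemma 4.5 (Optimism).** For every $\pi\in\Pi$,
$$\mathbb E_t[\widehat L_t(\pi)]\le L_t(\pi)+H+H\,(3\zeta+16J\chi_t).$$

**Lemma 4.6 (Cost of optimism).** We have
$$\mathbb E_t\langle p_t,\widehat L_t\rangle\ge\langle p_t,L_t\rangle+H-H\Big(\frac{15\Gamma}J+2\zeta+21J\chi_t\Big),\qquad\eta\,\mathbb E_t\langle p_t,\widehat L_t^{\,2}\rangle\le12H\Big(\frac\Gamma J+J\chi_t\Big).$$

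### Step 4: The Regret Bound

Inserting Lemmas 4.5 and 4.6 into the regret bound of exponential weights, and then using Lemma 4.3, gives
$$\mathbb E[\mathcal R_T]\le H^2\Big(300H^2J\log(|\Pi||\mathcal P|)+\frac{27\,T\,\Gamma}J+5T\zeta\Big).\tag{7}$$
Since $d_{\mathrm E}=\widetilde O(HN^k)$, our choice of $J$ yields Theorem 3.1. Appendix B.5 has the calculation.

## 5. Discussion and Conclusion

A fixed error in the dynamics model need not cause linear regret against a policy class. Once the error is inverse-polynomial in the rank, horizon and number of actions, its effect is a small increase in the regret exponent, and we have determined that increase to first order. The model is used only to relate the returns of different policies to each other, and this use tolerates errors far better than planning does.

Three questions remain open. The first is the exact exponent, which lies between $\frac12+\frac1{4m+2}$ and $\frac12+\frac1{4m-4}$. The second is what can be achieved without a known bound on $\rho$. The third is whether offline oracles for $\Pi$ and $\mathcal P$ suffice for our rate when the contexts are stochastic.

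## Appendix A. Eluder Levels

**Proof of Lemma 2.2.** Inserting $j$ in a bucket $B$ multiplies $\det\Lambda_B$ by $1+(\psi^j)^\top\Lambda_B^{-1}\psi^j>2$. Bounding the determinant by the trace gives $2^{|B|}\le(1+JR^2/\epsilon^2)^p$. Hence every bucket has at most $d_{\mathrm E}$ elements.

Suppose $\psi$ depends on $B$, and put $x_j=(\psi^j)^\top\Lambda_B^{-1}\psi$ for $j\in B$. The definition of $\Lambda_B$ gives
$$\sum_{j\in B}x_j\psi^j=\psi-\epsilon^2\Lambda_B^{-1}\psi,\qquad\|x\|_2^2+\epsilon^2\|\Lambda_B^{-1}\psi\|_2^2=\psi^\top\Lambda_B^{-1}\psi\le1.$$
Therefore $\|\sum_jx_j\psi^j-\psi\|_2\le\epsilon$, $\|x\|_2\le1$ and $\|x\|_1\le\sqrt{d_{\mathrm E}}$. The vector $\alpha$ is $1/\ell$ times a sum of $\ell-1$ such vectors $x$ with disjoint supports. This proves parts 1 and 2.

Let $\ell_j(\cdot)$ be the level with respect to the buckets just before $j$ is inserted. Buckets only grow, and a vector that depends on a bucket also depends on any larger one. So $\ell(\psi)\ge\ell_j(\psi)$ for all $j$. In the i.i.d. case, $\ell_j(\psi)$ has the same law as $\ell_j(\psi^j)$, which is the index of the bucket that receives $j$. Thus
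$$J\,\mathbb E\frac1{\ell(\psi)}\le\mathbb E\sum_{j=1}^J\frac1{\ell_j(\psi^j)}=\mathbb E\sum_{b=1}^J\frac{|B_b|}b\le d_{\mathrm E}(1+\log J).\qquad\blacksquare$$

## Appendix B. Proofs

### B.1. Particle Systems

**Proof of Lemma 4.1.** Let $v_h$ be the node that receives $s_h$, and let $a_h=\pi(\xi_{v_h})$. The joint probability of $(\xi,v_1,\dots,v_{H-1})$ is
$$\prod_{h=1}^{H-1}\Bigg[\frac1n\,P(\xi_{v_h}\mid\xi_{v_{h-1}},a_{h-1})\prod_{\substack{v\text{ in layer }h\\v\ne v_h}}\mu_h(\xi_v)\Bigg]=\mu(\xi)\prod_{h=0}^{H-2}W_P(v_h,a_h,v_{h+1}).$$
Multiply by $u(\xi)\bar f$ and sum over $\xi$ and the nodes. $\blacksquare$

**Proof of Lemma 4.2.** For $0\le h\le H-2$, with $v$ ranging over layer $h$ and $v'$ over layer $h+1$, define
$$z_h=\max_{v,a}\sum_{v'}W_{\widehat P}(v,a,v'),\qquad\delta_h=\sum_{v,a,v'}|\Delta(v,a,v')|.$$
Both depend only on the labels in layers $h$ and $h+1$. Let $\xi\sim\mu$, and let $\mathbb E_h$ denote expectation given the labels in layers $0,\dots,h$. We claim that
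$$\mathbb E_h[\delta_h]\le\frac{N\rho}H,\qquad\mathbb E_h[z_h]\le1+\frac1H.\tag{8}$$

For fixed $(v,a)$, since $\mu_{h+1}$ has full support,
$$\mathbb E_h\sum_{v'}|\Delta(v,a,v')|=\|P(\cdot\mid\xi_v,a)-\widehat P(\cdot\mid\xi_v,a)\|_1\le19\rho.$$
There are at most $n|A|$ pairs $(v,a)$, and $19\le n$. This gives the first claim.

For the second, $z_h$ is the maximum of at most $n|A|$ averages. Conditionally, each is an average of $n$ i.i.d. variables $X\in[0,2d]$ of mean $1$. Let $\lambda=1/(4dH)$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb E_he^{\lambda X}\le e^{\lambda+2d\lambda^2}$. By Jensen's inequality,
$$e^{\lambda n\mathbb E_h[z_h]}\le n|A|\,e^{n(\lambda+2d\lambda^2)}.$$
Hence $\mathbb E_h[z_h]\le1+\frac1{2H}+\frac{4dH\log(n|A|)}n\le1+\frac1H$, which proves (8).

By conditioning on successive layers, the expectation of a product with one factor per layer is at most the product of the corresponding bounds from (8).

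Let $\theta_\xi$ list the values of the low-order monomials, padded with zeros. Expand (2) according to the set $K$ of layers in which $\Delta$ is chosen in place of $W_{\widehat P}$. The terms with $|K|<k$ sum to $\langle\psi_\xi(\pi),\theta_\xi\rangle$. For any $K$, bound the average of $f$ by $1$ and sum over the nodes from the last layer backward. This shows that the term of $K$ has absolute value at most $\prod_{h\in K}\delta_h\prod_{h\notin K}z_h$. We may therefore take
$$E_\xi=\sum_{|K|\ge k}\ \prod_{h\in K}\delta_h\prod_{h\notin K}z_h,\qquad Z_\xi=\prod_h(z_h+\delta_h).$$
Using (8) and $N\rho\le1$,
$$\mathbb E[E_\xi]\le e\sum_{i\ge k}\binom Hi\Big(\frac{N\rho}H\Big)^i\le e(e-1)(N\rho)^k\le5(N\rho)^k,\qquad\mathbb E[Z_\xi]\le\Big(1+\frac2H\Big)^H\le8.$$
Finally, $\|\theta_\xi\|_1\le\frac Nn\prod_h(1+\delta_h)$, whose expectation is at most $eN/n\le N$. $\blacksquare$

### B.2. The Dynamics Estimator (Step 1)

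**Proof of Lemma 4.3.** Fix $t$, $h$ and $(s,a)\in S_h\times A$. Let $(Q_P)$ and $\widehat Q$ solve (3) at $(c_t,s,a)$ with $w=w_{t,h}$. Write $P_\star$ and $\widehat P_t$ for the next-state distributions at this triple, and put
$$\kappa_t(s,a)=D_H^2(Q_{\bar P},\widehat Q).$$

*The total of $\kappa_t$ is small.* The sets $\mathcal B_P$ are convex and compact, and their members have full support. Hence all weights stay positive and the objective of (3) is smooth. It equals $\mathrm{Ent}(\widehat Q)-\sum_Pw(P)\mathrm{Ent}(Q_P)$, where $\mathrm{Ent}$ is Shannon entropy. Its derivative in $Q_{\bar P}(y)$ is therefore $w(\bar P)\log(Q_{\bar P}(y)/\widehat Q(y))$. First-order optimality gives, for every $Q\in\mathcal B_{\bar P}$,
$$\sum_yQ(y)\log\frac{Q_{\bar P}(y)}{\widehat Q(y)}\ge\mathrm{KL}(Q_{\bar P}\|\widehat Q)\ge\kappa_t(s,a).$$
Given $(s_h,a_h)=(s,a)$, the label $y$ in step 7 has law $(1-\rho)P_\star+\rho\,\mathrm{Unif}(S_{h+1})$, which lies in $\mathcal B_{\bar P}$. Thus
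$$\mathbb E_t\big[\log w_{t+1,h}(\bar P)-\log w_{t,h}(\bar P)\big]\ge\mathbb E_t[\kappa_t(s_h,a_h)].$$
Telescoping yields, for every $h$,
$$\sum_{t=1}^T\mathbb E[\kappa_t(s_h,a_h)]\le\log|\mathcal P|.\tag{9}$$

*Construction of $\widetilde P_t$.* Every member of $\mathcal B_P$ is within $3\rho$ of $P^{c_t}(\cdot\mid s,a)$ in $\ell_1$. Hence $\|\widehat Q-\widehat P_t\|_1\le3\rho$ and $\|Q_{\bar P}-P_\star\|_1\le4\rho$. Write $\kappa=\kappa_t(s,a)$. We define the distribution $\widetilde P_t=\widetilde P_t(\cdot\mid s,a)$ by cases.

If $\kappa\ge2\rho$, set $\widetilde P_t=\widehat Q$. By the triangle inequality and $D_H^2\le\|\cdot\|_1$,
$$D_H^2(\widetilde P_t,P_\star)\le2\kappa+8\rho\le6\kappa.$$

If $\kappa<2\rho$, let $M$ be the Markov kernel of a maximal coupling of $Q_{\bar P}$ and $P_\star$. Then $Q_{\bar P}M=P_\star$, and $M$ moves a point drawn from $Q_{\bar P}$ with probability at most $2\rho$. Set $\widetilde P_t=\widehat QM$. By data processing, $D_H^2(\widetilde P_t,P_\star)\le\kappa$. By Lemma D.1(a), $M$ moves a point drawn from $\widehat Q$ with probability at most $4\rho+2\kappa\le8\rho$. Hence $\|\widetilde P_t-\widehat Q\|_1\le16\rho$.

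In both cases $\|\widetilde P_t-\widehat P_t\|_1\le19\rho$ and $D_H^2(\widetilde P_t,P_\star)\le6\kappa$. Summing (9) over $h$ completes the proof. $\blacksquare$

### B.3. Counterfactual Weights (Step 2)

**Proof of Lemma 4.4.** Lemma 2.2 gives $|\alpha_j|\le1$, so $|g_t(\pi)|\le J$.

Fix $\pi$ and abbreviate $F(\pi,f)=F_\xi(\pi;\widetilde P_t,f)$. The level $\ell$ and coefficients $\alpha$ of $\psi_\xi(\pi)$ are functions of $\xi$ and the list $\pi^1,\dots,\pi^J$. Let $\mathbb E^\circ$ denote expectation when the list is drawn from $p_t$ and $\xi\sim\mu$ is drawn *independently* of it.

Condition on the list and on $I=j$, and apply Lemma 4.1 to $\pi^j$. Averaging over $j$ and the list gives
$$\widetilde{\mathbb E}_t[g_t(\pi)\bar f]=\mathbb E^\circ\sum_j\alpha_jF(\pi^j,f),\qquad\widetilde{\mathbb E}_t[g_t(\pi)^2]=J\,\mathbb E^\circ\sum_j\alpha_j^2F(\pi^j,1).\tag{10}$$

The mixture $\widehat P_t$ has width at most $d$, and $\widetilde P_t$ is $19\rho$-close to it. So Lemma 4.2 applies. Together with parts 1 and 2 of Lemma 2.2, it gives
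$$\Big|\sum_j\alpha_jF(\pi^j,f)-\Big(1-\frac1\ell\Big)F(\pi,f)\Big|\le\frac{\|\theta_\xi\|_1}{NT}+\big(1+\sqrt{d_{\mathrm E}}\big)E_\xi.$$
The right side has expectation at most $\zeta$. Also $\mathbb E^\circ F(\pi,f)=\mathbb E^\pi_{\widetilde P_t}[\bar f]$ by Lemma 4.1. Hence
$$\Big|\widetilde{\mathbb E}_t[g_t(\pi)\bar f]-\mathbb E^\pi_{\widetilde P_t}[\bar f]+\mathbb E^\circ[F(\pi,f)/\ell]\Big|\le\zeta.$$
Define $U_t(\pi)=\mathbb E^\circ[F(\pi,1)/\ell]$. Since $0\le F(\pi,f)\le F(\pi,1)$, we obtain (4). Taking $f\equiv1$ gives (5).

By (10) and $\|\alpha\|_2^2\le1/\ell$, both $U_t(\pi)$ and $\widetilde{\mathbb E}_t[g_t(\pi)^2]/J$ are at most $\mathbb E^\circ[Z_\xi/\ell]$. Now draw $\pi\sim p_t$ independently. For each fixed $\xi$, the vectors $\psi_\xi(\pi),\psi_\xi(\pi^1),\dots,\psi_\xi(\pi^J)$ are i.i.d. Part 3 of Lemma 2.2 and $\mathbb E^\circ[Z_\xi]\le8$ then give (6). $\blacksquare$

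### B.4. Optimism and Its Cost (Step 3)

Fix $t$ and drop it from the notation. Let $\mathbb P$ and $\widetilde{\mathbb P}$ be the laws, under $\mathbb E_t$ and $\widetilde{\mathbb E}_t$, of the list, the index, the trajectory with its rewards, and the particle system. We first show that
$$D_H^2(\mathbb P,\widetilde{\mathbb P})\le\chi.\tag{11}$$
Let $\mathbb P^{(h)}$ use the true dynamics for transitions out of layers below $h$, and $\widetilde P$ afterward. The laws $\mathbb P^{(h)}$ and $\mathbb P^{(h+1)}$ differ in a single conditional distribution. Their squared Hellinger distance is therefore exactly the $h$-th expectation in the definition of $\chi$. The triangle inequality and Cauchy–Schwarz give (11).

For a policy $\pi$ write
$$g=g(\pi),\qquad v=\mathbb E[g^2],\qquad\tilde v=\widetilde{\mathbb E}[g^2],\qquad\beta=\frac vJ+4J\chi.$$
By Lemma D.1(a) and $|g|\le J$,
$$\tilde v\le2v+2J^2\chi,\qquad v\le2\tilde v+2J^2\chi.\tag{12}$$
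By Lemma D.1(b), every random variable $X$ with $|X|\le1$ then satisfies
$$\big|\mathbb E[gX]-\widetilde{\mathbb E}[gX]\big|\le\sqrt{6v\chi+4J^2\chi^2}\le\sqrt{6v\chi}+2J\chi\le\beta.\tag{13}$$

Given the states and actions, the reward noise is independent of $g$. So in $\widetilde{\mathbb E}[gY]$ we may replace $Y$ by $\bar f$ with $f=1-r^{c_t}$. Let $\widetilde L(\pi)=\mathbb E^\pi_{\widetilde P}[Y]$.

**Proof of Lemma 4.5.** Let $\tau(s,a)\in[0,1]$ be the total variation distance between the true and surrogate transitions at $(s,a)$, with $\tau=0$ on the last layer. Coupling the two trajectories of $\pi$ step by step gives
$$\widetilde L(\pi)\le L(\pi)+H\,\mathbb E^\pi_{\widetilde P}[\bar\tau].$$
To move this error from $\pi$ to the played policy, apply (4) with $f=\tau$, and then (13):
$$\mathbb E^\pi_{\widetilde P}[\bar\tau]\le\widetilde{\mathbb E}[g\bar\tau]+U(\pi)+\zeta\le\mathbb E[g\bar\tau]+\beta+U(\pi)+\zeta.$$
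Total variation is at most Hellinger distance, so $\mathbb E[\bar\tau^2]\le\chi$. Hence $\mathbb E[g\bar\tau]\le v/J+J\chi/4\le\beta$, and
$$\widetilde L(\pi)\le L(\pi)+H\big(U(\pi)+\zeta+2\beta\big).\tag{14}$$

Next, (13), (4) and (5) give
$$\mathbb E[g(Y+H)]\le\widetilde L(\pi)+H-HU(\pi)+(H+1)(\zeta+\beta).$$
When we substitute (14), the terms in $U(\pi)$ cancel, leaving
$$\mathbb E[g(Y+H)]\le L(\pi)+H+3H\zeta+4H\beta.$$
Subtracting $4Hv/J$ proves the lemma. $\blacksquare$

**Proof of Lemma 4.6.** In this proof, $\langle\cdot\rangle$ denotes the average over $\pi\sim p_t$. By (6) and (12),
$$\langle U\rangle\le\frac\Gamma J,\qquad\frac{\langle v\rangle}J\le\frac{2\Gamma}J+2J\chi,\qquad\langle\beta\rangle\le\frac{2\Gamma}J+6J\chi.$$
Apply (13), and then the lower bound in (4) with $f=1-r^{c_t}$ and with $f\equiv1$. This gives
$$\mathbb E\langle\widehat L\rangle\ge\langle\widetilde L\rangle+H-2H\big(\langle U\rangle+\zeta+\langle\beta\rangle\big)-\frac{4H\langle v\rangle}J\ge\langle\widetilde L\rangle+H-H\Big(\frac{14\Gamma}J+2\zeta+20J\chi\Big).$$
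The played policy has law $p_t$, so $\langle L\rangle=\mathbb E[Y]$ and $\langle\widetilde L\rangle=\widetilde{\mathbb E}[Y]$. By (11), these differ by at most $\sqrt\chi\le1/J+J\chi$. This proves the first claim.

For the second, $|g|\le J$ implies $|\widehat L(\pi)|\le6H|g|$. Thus $\eta\,\mathbb E\langle\widehat L^2\rangle\le6H\langle v\rangle/J\le12H(\Gamma/J+J\chi)$. $\blacksquare$

### B.5. Regret Bound (Step 4)

**Proof of Theorem 3.1.** The context sequence is fixed, so a best policy $\pi\in\Pi$ can be fixed in advance. Since $|\eta\widehat L_t|\le1$, Lemma D.2 applies. Take expectations there and use Lemmas 4.5 and 4.6. The additive constants $H$ cancel, and we get
$$\mathbb E\sum_{t=1}^T\big(\langle p_t,L_t\rangle-L_t(\pi)\big)\le6HJ\log|\Pi|+H\Big(\frac{27\,T\,\Gamma}J+5T\zeta+49J\sum_{t=1}^T\mathbb E[\chi_t]\Big).$$
The left side equals $\mathbb E[\mathcal R_T]/H$. Lemma 4.3 now gives (7).

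By the assumptions at the start of Section 4, $J\le T$, and $J$ is within a factor $2$ of $\sqrt{N^kT/(H\log(|\Pi||\mathcal P|))}$. Therefore
$$d_{\mathrm E}=N^k\log_2\big(1+JN^{2H+2}T^2\big)\le4HN^k\log_2(NT).$$
The first two terms of (7) are thus $\widetilde O\big(H^{3.5}\sqrt{N^kT\log(|\Pi||\mathcal P|)}\big)$. The third is $\widetilde O\big(H^{2.5}T(N^{3/2}\rho)^k\big)+5H^2$. $\blacksquare$

**Proof of Corollary 3.2.** The choice of $k$ gives $N^{(m-1)k}\ge\sqrt T$. Hence
$$T(N^{3/2}\rho)^k\le N^{k/2}\,T\,N^{-(m-1)k}\le\sqrt{N^kT}.$$
It also gives $N^k\le N\,T^{1/(2m-2)}$. Finally, $H^{3.5}\sqrt N=\widetilde O(dH^6\sqrt{|A|})$. $\blacksquare$

## Appendix C. Lower Bound

The construction hides a parity in the transitions. Related constructions show the hardness of arbitrarily changing dynamics (Abbasi-Yadkori et al., 2013; Tian et al., 2021). Here each hidden bit is scaled down by $\rho$. The last step is the standard bandit argument of Auer et al. (2002).

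**Proof of Theorem 3.3.** Let $K=|A|^k$ and $\varepsilon=\frac14\min\{\rho^{k-1},\sqrt{GK/T}\}$.

*The instance.* Identify $s_0$ with $+1$. Layers $1,\dots,k-1$ are copies of $\{\pm1\}$, and any later layers have one state. The model sends every pair to a uniform next state, so it has width $1$. Contexts $(l,i)$ are uniform on $[G]\times[M]$ for a large integer $M$, and we call $l$ the *group*. The class $\Pi$ has one policy for each map from $[G]$ to $A^k$. This policy plays the sequence assigned to the group in the first $k$ steps, and a fixed action afterward.

Draw a map $a^\star:[G]\to A^k$ uniformly. Then, independently for each context $(l,i)$, draw signs $\sigma_h(a)\in\{\pm1\}$ for $0\le h<k$ and $a\in A$. Their density with respect to the uniform distribution is
$$1+\varepsilon\rho^{-(k-1)}\prod_{h=0}^{k-1}\sigma_h\big(a_h^\star(l)\big).$$
For $h<k-1$, the next state is $s_{h+1}=s_hb_h$, where $b_h\in\{\pm1\}$ has mean $\rho\,\sigma_h(a_h)$. These dynamics are $\rho$-close to the model. The only reward is at step $k-1$, and it equals $(1+s_{k-1}\sigma_{k-1}(a_{k-1}))/2$. Writing $b_{k-1}=\sigma_{k-1}(a_{k-1})$, the reward is $(1+\prod_{h<k}b_h)/2$.

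*Reduction to a bandit.* Let $\rho_h=\rho$ for $h<k-1$ and $\rho_{k-1}=1$. In a fresh context, the likelihood of the bits $b$ under the possibly adaptive actions $a=(a_0,\dots,a_{k-1})$ is
$$\mathbb E_\sigma\prod_{h=0}^{k-1}\frac{1+\rho_hb_h\sigma_h(a_h)}2=2^{-k}\Big(1+\varepsilon\,\mathbf 1\{a=a^\star(l)\}\prod_{h=0}^{k-1}b_h\Big).$$
So the states are uniform whatever the learner does. Given the states and actions, the reward is Bernoulli with mean $\frac12+\frac\varepsilon2\mathbf 1\{a=a^\star(l)\}$. In particular, the policy $a^\star$ earns $T(1+\varepsilon)/2$ in expectation.

Consider the ideal process in which every episode has this law. It can be coupled with the real process until a context repeats, which has probability at most $T^2/M$. The learner's expected total rewards in the two processes differ by at most $T^3/M$.

*The ideal process.* Fix an episode $t$. Condition on its group $l$ and on the values of $a^\star$ in the other groups. Let $\mathbb P_a$ be the law of the history up to the $k$-th action of episode $t$ when $a^\star(l)=a$. Let $\mathbb P_0$ be the same law when all rewards in group $l$ have mean $\frac12$.

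Let $n_a$ count the earlier episodes of group $l$ with action sequence $a$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-\varepsilon^2)\,\mathbb E_0[n_a]\le\varepsilon^2\,\mathbb E_0[n_a],\qquad\sum_a\mathbb E_0[n_a]\le\frac TG.$$
By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_a\mathbb P_a(\text{episode }t\text{ plays }a)\le\frac1K+\sqrt{\frac{\varepsilon^2T}{2GK}}\le\frac12+\frac1{4\sqrt2}<0.7.$$
The expected regret, averaged over the draw of the CMDP, is therefore at least $0.15\,\varepsilon T-T^3/M$. For large $M$ this is at least $\varepsilon T/8$, which is the claimed bound. Some CMDP in the support attains at least the average.

*The exponent.* Fix $k\ge2$ and take $H=k$, $d=G=1$, $\rho=N^{-m}$ and $T=\lceil|A|^k\rho^{-2(k-1)}\rceil$. The lower bound is then $\frac1{32}\sqrt{|A|^kT}$.

As $|A|\to\infty$, we have $N=|A|^{1+o(1)}$, $\log|\Pi|=k\log|A|$ and $T=|A|^{k+2m(k-1)+o(1)}$. The assumed guarantee forces
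$$\frac k2\le C+\gamma\big(k+2m(k-1)\big).$$
Dividing by $k$ and letting $k\to\infty$ gives $\gamma\ge1/(4m+2)$. $\blacksquare$

## Appendix D. Auxiliary Lemmas

Both lemmas are standard. The first is a variant of Lemma A.11 of Foster et al. (2021).

**Lemma D.1.** Let $p,q$ be probability distributions.

(a) If $0\le X\le R$, then $\mathbb E_pX\le2\,\mathbb E_qX+2R\,D_H^2(p,q)$.

(b) For bounded $X$, $|\mathbb E_pX-\mathbb E_qX|\le\sqrt{2(\mathbb E_pX^2+\mathbb E_qX^2)\,D_H^2(p,q)}$.

*Proof.* Work with densities relative to a common measure. Part (a) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. For (b), write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, apply Cauchy–Schwarz, and use $(\sqrt p+\sqrt q)^2\le2(p+q)$. $\blacksquare$

**Lemma D.2 (Exponential weights).** Let $p_1$ be uniform on $\Pi$ and $p_{t+1}\propto p_te^{-\eta\widehat L_t}$, where $|\eta\widehat L_t|\le1$. For every $\pi\in\Pi$,
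$$\sum_{t=1}^T\big(\langle p_t,\widehat L_t\rangle-\widehat L_t(\pi)\big)\le\frac{\log|\Pi|}\eta+\eta\sum_{t=1}^T\langle p_t,\widehat L_t^{\,2}\rangle.$$

*Proof.* Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\log(1+y)\le y$,
$$\log\frac{p_{t+1}(\pi)}{p_t(\pi)}=-\eta\widehat L_t(\pi)-\log\langle p_t,e^{-\eta\widehat L_t}\rangle\ge-\eta\widehat L_t(\pi)+\eta\langle p_t,\widehat L_t\rangle-\eta^2\langle p_t,\widehat L_t^{\,2}\rangle.$$
The left sides sum over $t$ to at most $\log|\Pi|$. $\blacksquare$
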